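# Recognizing uncertain curves from their distances: A Schoenberg theorem for the $2$-Wasserstein metric

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize, up to closure, the matrices of $2$-Wasserstein distances between uncertain curves, that is, probability measures on $L^2$ with finite second moment. They are exactly the distance matrices of quotients of Hilbert space by arbitrary groups of isometries, and exactly the matrices that pass an explicit sequence of semidefinite tests. If a squared distance matrix with largest entry $1$ passes the $r$-th test, then adding any constant above $1/(2r)$ off the diagonal makes it exactly realizable by finite mixtures of non-degenerate Gaussian processes (GPs). The order $1/r$ is optimal uniformly over population sizes. For each fixed additive accuracy, this gives a polynomial-time test for Wasserstein realizability in unrestricted dimension. It also gives an explicit, though very large, dimension in which the distances of any $N$ GPs can be reproduced to a given accuracy by non-Gaussian measures.

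## 1 Introduction

An *uncertain curve* is a probability distribution on a space of functions, the standard example being a *Gaussian process* (GP). Mallasto and Feragen [15] analyze populations of GPs through their $2$-Wasserstein distances, and study the convergence of these distances under finite-dimensional restriction. Methods such as their hierarchical clustering see a population only through its distance matrix. This raises two questions. Which matrices can occur? And can their entries be reproduced in a dimension that is known in advance, whatever the curves are?

For curves without uncertainty, Schoenberg's theorem [19] answers both. A matrix consists of squared $L^2$ distances if and only if one associated matrix is positive semidefinite, and $N$ curves then need only $N-1$ dimensions. This theorem underlies classical multidimensional scaling and the computation of Euclidean distortion [13].

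We prove a counterpart for uncertain curves. **We contribute** i) a characterization of Wasserstein distance matrices, up to closure, by semidefinite tests; ii) a proof that the same matrices arise from Procrustes analysis under arbitrary groups of isometries; iii) a construction that turns a solution of the $r$-th test into a population of explicitly bounded dimension, with additive error $O(1/r)$ at unit diameter; and iv) a matching lower bound on this error.

The ambient dimension is unrestricted throughout. The realizing measures are finitely supported, or finite mixtures of GPs. Single GPs do not suffice (Remark 9).

**Related work.** For GPs, the Wasserstein metric is a Procrustes metric for the orthogonal group [16]. Both Gaussians [18] and point clouds [7] have been fitted to dissimilarity data by non-convex optimization. A poor fit by such a method does not certify that no good fit exists.

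The closest earlier result is due to Zolotov [22]. He shows that the same finite metric spaces embed almost isometrically into Euclidean Wasserstein spaces, quotients of Euclidean spaces by finite groups, compact flat manifolds, and quotients of compact connected Lie groups with bi-invariant metrics. That theorem compares classes of model spaces. Ours gives a criterion on the matrix itself, and covers non-compact groups acting in infinite dimensions.

Known necessary conditions include the inequalities of non-negative curvature [21], Markov type $2$ [1], and the tree comparisons of Lebedeva, Petrunin and Zolotov [12]. Our test is a tree comparison with an added stationarity requirement, and we show that this requirement cannot be dropped. In the other direction, Andoni, Naor and Neiman [1] prove that the square root of every finite metric embeds almost isometrically into the Wasserstein space over $\mathbb R^3$. We know of no earlier effective criterion that is both necessary and sufficient. The tools that we borrow are credited where they are used.

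**Structure.** Sec. 2 fixes notation. Sec. 3 defines the tests, proves the characterization and determines the rate of convergence. Applications are in Sec. 4, and open questions in Sec. 5.

## 2 Prerequisites

**Uncertain curves and the Wasserstein metric.** Let $\mathcal H=L^2(X)$ for a compact index set $X\subset\mathbb R^k$ of positive measure. We use only that $\mathcal H$ is a separable, infinite-dimensional real Hilbert space, and regard each $\mathbb R^d$ as a subspace. An uncertain curve is a Borel probability measure on $\mathcal H$ with finite second moment. The Wasserstein distance is given by
$$W_2^2(\mu,\nu)=\min\{\mathbb E\|Z-Z'\|^2: Z\sim\mu,\ Z'\sim\nu\}.$$

Let $N\ge2$. Distance matrices are always squared, symmetric and zero on the diagonal. We write
$$\mathcal W_N=\{(W_2^2(\mu_i,\mu_j))_{i,j=1}^N:\ \mu_1,\dots,\mu_N\text{ uncertain curves}\}.$$
This set is invariant under positive scaling. Put $\|D\|=\max_{i,j}|D_{ij}|$, and measure $\operatorname{dist}(D,\mathcal W_N)$ in this norm. Let $J$ be the matrix with zeros on the diagonal and ones elsewhere.

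**Gluing.** Suppose the vertices of a finite tree carry uncertain curves and its edges carry couplings of them. Sample a root, and then sample children conditionally independently given their parent. We call the resulting joint law the *gluing*. Along any simple path in the tree, it is the Markov chain with the prescribed laws of consecutive pairs. In particular, the law along a path does not depend on the root.

**Euclidean matrices.** By Schoenberg's theorem [19], a distance matrix $M$ has the form $M_{ij}=|p_i-p_j|^2$ with $p_i\in\mathbb R^N$ if and only if $c^TMc\le0$ whenever $\sum_i c_i=0$. Equivalently, $(M_{1i}+M_{1j}-M_{ij})_{i,j}$ is positive semidefinite. In that case $(e^{-tM_{ij}})_{i,j}$ is positive semidefinite for all $t>0$.

**Procrustes matrices.** Let $\mathcal Q_N$ be the set of matrices
$$D_{ij}=\inf_{T\in\Gamma}\|x_i-Tx_j\|^2,$$
where $x_1,\dots,x_N$ lie in a real Hilbert space and $\Gamma$ is any group of affine isometries of that space.

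**Paths.** A *path* of length $|g|=k\ge0$ is a sequence $g=(i_0,\dots,i_k)$ in $\{1,\dots,N\}$ with $i_t\ne i_{t+1}$ and $i_t\ne i_{t+2}$. Its reversal is $g^{-1}$. If $h$ starts where $g$ ends, then $gh$ is obtained by concatenating and repeatedly replacing $i,j,i$ by $i$.

The paths starting at $i$ form a tree, in which $g^{-1}h$ describes the route from $g$ to $h$. Let $B_i^r$ be the set of those paths with length at most $r$. Its cardinality is independent of $i$ and at most $N^r$. Every path of length at most $2r$ equals $g^{-1}h$ for some $i$ and some $g,h\in B_i^r$.

Given isometries $T_{ij}=T_{ji}^{-1}$, we write $T_g=T_{i_0i_1}\cdots T_{i_{k-1}i_k}$. Then $T_{gh}=T_gT_h$.

## 3 The distance matrices of uncertain curves

**Definition 1.** *A distance matrix $D$ passes the test of level $r\ge1$, written $D\in\mathcal S_N^r$, if there is a real function $\psi$ on the paths of length at most $2r$ with the following properties.*

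- *(S1) For each $i$ there are points $x_i(g)$, $g\in B_i^r$, in a Hilbert space with $\|x_i(g)-x_i(h)\|^2=\psi(g^{-1}h)$.*
- *(S2) $\psi(i,j)=D_{ij}$ for all $i\neq j$.*
- *(S3) $\psi(g)\ge D_{ij}$ whenever $g$ goes from $i$ to $j$.*

**Remark 2.** By Schoenberg's theorem, the test is a semidefinite program in $(D,\psi)$ of size $N^{O(r)}$. Condition (S1) says that $\psi$ is the variogram of a GP on the tree $B_i^r$. Its increments are *stationary*: their variance depends only on the labels along the connecting route. By the triangle inequality, (S1) also gives
$$\psi(g)\le |g|^2\max_{i\ne j}\psi(i,j).\tag{1}$$

The main theorem follows from Props. 4, 5 and 6 below.

**Theorem 3.** *(a) For every $N\ge2$,*
$$\overline{\mathcal W_N}=\mathcal Q_N=\bigcap_{r\ge1}\mathcal S_N^r.$$

*(b) Let $0\ne D\in\mathcal S_N^r$ and $\lambda>\|D\|/(2r)$. Then $D+\lambda J\in\mathcal W_N$. The realizing measures can be chosen uniform on finite sets, or as finite mixtures of non-degenerate GPs.*

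*(c) For $\lambda=\|D\|/r$, the finite sets can be taken in $\mathbb R^d$, with at most $2^d$ points each, where*
$$d\le(4rN)^{4N^{2r}}.$$

**Proposition 4.** *The set $\mathcal S_N^r$ is closed and contains $\mathcal W_N$ and $\mathcal Q_N$.*

*Proof.* The conditions on $(D,\psi)$ are closed, and (1) bounds $\psi$ in terms of $D$. Hence $\mathcal S_N^r$ is closed.

Let $D$ come from $\mu_1,\dots,\mu_N$, and fix one optimal coupling for each unordered pair. For $g=(i_0,\dots,i_k)$, let $Z_0,\dots,Z_k$ be the Markov chain with these couplings as consecutive pairs. Put $\psi(g)=\mathbb E\|Z_0-Z_k\|^2$. Then (S2) holds by optimality, and (S3) holds because $(Z_0,Z_k)$ couples $\mu_{i_0}$ and $\mu_{i_k}$.

Gluing the same couplings over $B_i^r$ gives random curves $Z_g$ with $\mathbb E\|Z_g-Z_h\|^2=\psi(g^{-1}h)$. This is (S1), in the Hilbert space of square-integrable random curves.

Now let $D\in\mathcal Q_N$ and $\delta>0$. For $i<j$, choose $T_{ij}\in\Gamma$ with $\|x_i-T_{ij}x_j\|^2\le D_{ij}+\delta$, and set $T_{ji}=T_{ij}^{-1}$. For $g$ from $i$ to $j$, put
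$$\psi_\delta(g)=\|x_i-T_gx_j\|^2.\tag{2}$$
This satisfies (S3), and it satisfies (S1) with $x_i(g)=T_gx_j$. By (1), there is a subsequential limit as $\delta\to0$. The limit also satisfies (S2). □

**Proposition 5.** *Let $\psi$ be defined on all paths and satisfy (S1) for every $r$. Then the matrix with entries $\inf\{\psi(g):g\text{ goes from }i\text{ to }j\}$ lies in $\mathcal Q_N$.*

*Proof.* On the paths starting at $1$, the kernel $\frac12(\psi(g)+\psi(h)-\psi(g^{-1}h))$ is positive semidefinite. So there are points $x(g)$ in a Hilbert space with $\|x(g)-x(h)\|^2=\psi(g^{-1}h)$.

The paths $\gamma$ from $1$ to $1$ form a group. The maps $x(g)\mapsto x(\gamma g)$ preserve distances, and therefore extend to an action by affine isometries on the closed affine span. For each $j$, the points $x(g)$ with $g$ ending at $j$ form one orbit. The squared distance between the $i$-th and $j$-th orbits is the stated infimum. □

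The group in Prop. 5 is free, and its orbits need not carry invariant probability measures. The next proposition constructs measures from a finite level of the test instead.

**Proposition 6.** *Let $D\in\mathcal S_N^r$ with $\|D\|=1$, and let $0<\delta\le1$. There are uniform measures $\nu_1,\dots,\nu_N$ on finite subsets of $\mathbb R^{d_0}$ such that*
$$\Big|W_2^2(\nu_i,\nu_j)-D_{ij}-\frac1{2r}\Big|\le\frac{3\delta}4\qquad(i\ne j).$$
*Each has at most $2^{d_0}$ atoms, and $d_0\le N^r+\frac12N^2(48r\delta^{-3/2})^{N^{2r}}$.*

We first represent $\psi$ by orthogonal matrices, and then replace the matrices by permutations of a finite set. This gives point clouds in which short chains of matched points have the right geometry. Long chains may still return close to their starting point and allow cheaper transport. The final step adds coordinates that rule out all such shortcuts.

Let $\psi$ be as in Definition 1, and set
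$$m=|B_i^r|,\qquad \rho=\delta^{-1/2},\qquad \varphi(t)=2\rho^2\big(1-e^{-t/(2\rho^2)}\big).$$
The function $\varphi$ is increasing, and
$$t-\delta/4\le\varphi(t)\le t\qquad(0\le t\le1).\tag{3}$$
The first lemma uses extension of partial isometries, a familiar device for positive definite functions on free groups [4, 10].

**Lemma 7.** *There are vectors $y_i\in\mathbb R^m$ of norm $\rho$ and orthogonal matrices $O_{ij}=O_{ji}^{-1}$ such that $|y_i-O_gy_j|^2=\varphi(\psi(g))$ for every path $g$ from $i$ to $j$ with $|g|\le2r$.*

*Proof.* By (S1), there are vectors $y_i(g)\in\mathbb R^m$, $g\in B_i^r$, with
$$\langle y_i(g),y_i(h)\rangle=\rho^2e^{-\psi(g^{-1}h)/(2\rho^2)}.$$
Let $y_i$ be the vector of the path of length zero.

Fix $i<j$, and consider those $g\in B_j^r$ for which $(i,j)g\in B_i^r$. The assignment $y_j(g)\mapsto y_i((i,j)g)$ preserves inner products, because left multiplication does not change $g^{-1}h$. Extend it to an orthogonal matrix $O_{ij}$. Its inverse $O_{ji}$ has the same property with $i$ and $j$ exchanged.

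By induction on length, $O_gy_i=y_\ell(g)$ for every $g\in B_\ell^r$ ending at $i$. Write a path from $i$ to $j$ of length at most $2r$ as $g^{-1}h$ with $g,h\in B_\ell^r$. Then
$$|y_i-O_{g^{-1}h}y_j|^2=|y_\ell(g)-y_\ell(h)|^2=\varphi(\psi(g^{-1}h)).\qquad\square$$

Finite approximations of representations of free groups were studied by Lubotzky and Shalom [14]. We obtain a quantitative one from the matching argument that is used to construct Haar measure [17, Ch. 1].

**Lemma 8.** *There is a connected graph $G$ with vertex set $V_1\sqcup\dots\sqcup V_N$, and a map $F$ from its vertices to $\mathbb R^m$, with the following properties.*

1. *The edges consist of one perfect matching between $V_i$ and $V_j$ for each $i<j$, and $1\le|V_i|\le(48r\delta^{-3/2})^{m^2}$.*
2. *If $v\in V_i$ and $w\in V_j$ are adjacent, then $|F(v)-F(w)|^2\le D_{ij}+3\delta/4$.*
3. *If $v\in V_i$ and $w\in V_j$ have graph distance $d_G(v,w)\le2r$, then $|F(v)-F(w)|^2\ge D_{ij}-3\delta/4$.*

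*Proof.* Let $\eta=\delta^{3/2}/(16r)$. Let $\Omega$ be an $\eta$-net of the orthogonal group $O(m)$ in operator norm, of minimum cardinality. The usual volume bound gives $|\Omega|\le(3/\eta)^{m^2}$.

The translate $\Omega O_{ij}$ is also an $\eta$-net of minimum cardinality. For $A\subset\Omega O_{ij}$, let $A'$ be the set of points of $\Omega$ within $2\eta$ of $A$. Then $(\Omega O_{ij}\setminus A)\cup A'$ is an $\eta$-net, so $|A'|\ge|A|$. Hall's marriage theorem therefore gives, for $i<j$, a permutation $\sigma_{ij}$ of $\Omega$ with
$$\|\sigma_{ij}(\omega)-\omega O_{ij}\|_{op}\le2\eta.\tag{4}$$
The inverse $\sigma_{ji}=\sigma_{ij}^{-1}$ satisfies (4) with $O_{ji}$.

On $\{1,\dots,N\}\times\Omega$, join $(i,\omega)$ to $(j,\sigma_{ij}(\omega))$. Let $G$ be a connected component, and put $F(i,\omega)=\omega y_i$. Property 1 holds by construction.

Take a shortest walk in $G$ from $(i,\omega)$ to $(j,\omega')$, of length at most $2r$. Its first coordinates form a path $g$, because a segment $a,b,a$ would return to the same vertex. By (4), $\|\omega'-\omega O_g\|_{op}\le4r\eta$. Lemma 7 then gives
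$$\Big||F(i,\omega)-F(j,\omega')|-\sqrt{\varphi(\psi(g))}\Big|\le4r\eta\rho=\delta/4.$$
For an edge, $\varphi(\psi(g))\le D_{ij}\le1$, and squaring gives property 2. In general, (S3) gives $\varphi(\psi(g))\ge\varphi(D_{ij})$, and $\varphi(D_{ij})\le1$. The squared distance is therefore at least $\varphi(D_{ij})-\delta/2$. Property 3 follows from (3). □

The additional coordinates come from the $\mathbb Z_2$-homology cover of $G$. Arzhantseva, Guentner and Špakula [3] used this cover to embed graphs of large girth coarsely in Hilbert space.

*Proof of Prop. 6.* Let $E$ be the edge set of $G$, and fix a vertex $v_0$. For a vertex $v$, let $\mathcal Z_v$ be the family of edge sets $z\subset E$ whose set of odd-degree vertices is the symmetric difference $\{v\}\triangle\{v_0\}$. These families are disjoint, and they are non-empty because $G$ is connected. Let $\nu_i$ be uniform on the points
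$$a(v,z)=\big(F(v),\ (2r)^{-1/2}\mathbf 1_z\big)\in\mathbb R^m\times\mathbb R^E,\qquad v\in V_i,\ z\in\mathcal Z_v.$$
The bounds on the dimension and the number of atoms follow from property 1. We have
$$|a(v,z)-a(w,z')|^2=|F(v)-F(w)|^2+\frac{|z\triangle z'|}{2r}.\tag{5}$$

*Upper bound.* Fix $i\ne j$. For $v\in V_i$, let $w$ be its neighbor in $V_j$. The map $(v,z)\mapsto(w,z\triangle\{vw\})$ is a bijection from the atoms of $\nu_i$ to those of $\nu_j$. By (5) and property 2, it moves each atom at cost at most $D_{ij}+3\delta/4+1/(2r)$.

*Lower bound.* Take any atoms $a(v,z)$ of $\nu_i$ and $a(w,z')$ of $\nu_j$. The edge set $z\triangle z'$ has exactly two odd-degree vertices, $v$ and $w$. They must lie in the same component of this edge set, so
$$|z\triangle z'|\ge d_G(v,w)\ge1.$$
If $d_G(v,w)\le2r$, property 3 shows that (5) is at least $D_{ij}-3\delta/4+1/(2r)$. Otherwise, (5) is at least $(2r+1)/(2r)\ge D_{ij}+1/(2r)$. The required lower bound thus holds for every pair of atoms, and hence for every coupling. □

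*Proof of Theorem 3.* For (b), rescale so that $\|D\|=1$. Put $\kappa=\lambda-1/(2r)>0$, and apply Prop. 6 with $\delta=\min(1,\kappa/N)$. Let $D'$ be the distance matrix of the $\nu_i$. The remainder $M=D+\lambda J-D'$ satisfies $\|M-\kappa J\|\le\delta$. So, if $\sum_i c_i=0$,
$$c^TMc\le-\kappa|c|^2+\delta\Big(\sum_i|c_i|\Big)^2\le0.$$
Hence $M_{ij}=|p_i-p_j|^2$ for points $p_i$ in an $N$-dimensional subspace, which we choose orthogonal to $\mathbb R^{d_0}$.

Translate $\nu_i$ by $p_i$. Since $p_i-p_j$ is orthogonal to the means of $\nu_i$ and $\nu_j$, the cost of every coupling increases by exactly $M_{ij}$. The translated measures realize $D+\lambda J$.

To obtain GP mixtures, first convolve each $\nu_i$ with $\mathcal{GP}(0,tK)$, where $K$ is any non-degenerate covariance operator. This preserves the means and moves each measure by at most $\sqrt{t\operatorname{Tr}K}$. For small $t>0$, the error in Prop. 6 stays below $\delta$, and the same correction applies.

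For (c), we have $\delta=1/(2rN)$ and $48r\delta^{-3/2}\le(4rN)^3$. Therefore
$$d_0+N\le N^2(4rN)^{3N^{2r}}\le(4rN)^{4N^{2r}}.$$

For (a), Prop. 4 places both $\overline{\mathcal W_N}$ and $\mathcal Q_N$ in $\bigcap_r\mathcal S_N^r$. Conversely, let $D$ pass every test. Letting $r\to\infty$ in (b) gives $D\in\overline{\mathcal W_N}$, the case $D=0$ being trivial. By (1) and a diagonal argument, there is one function $\psi$ on all paths that satisfies (S1)–(S3) at every level. Prop. 5 now gives $D\in\mathcal Q_N$. □

**Remark 9.** Mixtures cannot be replaced by single GPs. The Procrustes formula [16] and the inequality $\||A|-|B|\|_{HS}\le\sqrt2\|A-B\|_{HS}$ of [2] show that the map $\mathcal{GP}(m,K)\mapsto(m,K^{1/2})$ into Hilbert space multiplies squared distances by factors between $1$ and $2$. Fourier expansion on $\mathbb Z_6$ gives
$$\sum_i\|x_i-x_{i+3}\|^2\le4\sum_i\|x_i-x_{i+1}\|^2$$
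in Hilbert space. So GPs satisfy this inequality with constant $8$. Six equally spaced points of the circle $\mathbb R/\mathbb Z$ require constant $9$, although their distance matrix lies in $\mathcal Q_6$.

**Convergence properties.** We now show that the error in Theorem 3 has the right order.

**Theorem 10.** *There is an absolute constant $c>0$ such that, for every $r\ge1$,*
$$\frac cr\ \le\ \sup_N\ \sup_{D\in\mathcal S_N^r,\ \|D\|\le1}\operatorname{dist}(D,\mathcal W_N)\ \le\ \frac1{2r}.$$

The example behind the lower bound is a discrete cone with its apex removed. Local distances let us reconstruct the apex, and the reconstructed apex constrains distances at long range.

Put $L=2r+2$. Let $C$ be the hypercube graph of dimension $100L^2$, and let $e_a$, $a\in C$, be the standard basis of $\mathbb Z^C$. To each edge $ab$ of $C$ associate the *route*
$$4e_a,\ \ 4e_a+e_b,\ \dots,\ 4e_a+4e_b,\ \ 3e_a+4e_b,\ \dots,\ 4e_b,$$
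which has eight unit steps. Let $Y$ consist of all points $z$ and $z+v$, where $z$ is on the route of some edge $ab$ and $v\in\{\pm e_a,\pm e_b\}$. Each $y\in Y$ is supported within an edge of $C$ and satisfies $|y|^2\ge9$.

Call a vector *spread* if its support contains two vertices at distance at least $L$ in $C$. For $x,y\in Y$, define
$$D_{xy}=\begin{cases}19,&x-y\text{ spread},\\ \min(|x-y|^2,18),&\text{otherwise.}\end{cases}\tag{6}$$

**Lemma 11.** *The matrix (6) passes the test of level $r$.*

*Proof.* Call a step from $x$ to $y$ *short* if $|x-y|^2<18$, and *long* otherwise. The endpoints of a short step have intersecting supports, so $D_{xy}=|x-y|^2$. For a long step, $D_{xy}\ge18$. For a path $g=(y_0,\dots,y_k)$, set
$$\psi(g)=\Big|\sum_{\text{short steps}}(y_t-y_{t-1})\Big|^2+\sum_{\text{long steps}}D_{y_{t-1}y_t}.\tag{7}$$

To verify (S1), give each short edge of the path tree its displacement in $\mathbb R^C$. Give each long edge a displacement of squared length $D_{y_{t-1}y_t}$ in a new orthogonal direction of its own. Condition (S2) is immediate. For (S3), let $g$ go from $x$ to $y$.

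- If $g$ has two or more long steps, then $\psi(g)\ge36$.
- If it has exactly one, from $x'$ to $y'$, then its short steps sum to the integer vector $(y-x)-(y'-x')$. If this vector is non-zero, then $\psi(g)\ge19$. If it is zero, then $\psi(g)=D_{x'y'}=D_{xy}$.
- If it has none, then $\psi(g)=|x-y|^2$. Consecutive supports intersect and $|g|\le2r$, so their union has diameter at most $2r+1<L$. Hence $x-y$ is not spread, and $D_{xy}\le\psi(g)$. □

*Proof of Theorem 10.* The upper bound follows from Theorem 3(b). For the lower bound, suppose that uncertain curves $\mu_y$, $y\in Y$, realize (6) with entrywise error at most $\varepsilon$. We show that $L\varepsilon$ is bounded below by an absolute constant. Dividing (6) by $19$ then proves the theorem. We may assume $L\varepsilon\le1$. All implied constants below are absolute.

*Step 1: local frames.* Fix an optimal coupling for each unordered pair. For an edge $ab$ of $C$, form a tree from its route by attaching to each route point $z$ a leaf labelled $z+v$, for every $v\in\{\pm e_a,\pm e_b\}$ with $z+v$ off the route. Glue the couplings over this tree.

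Let $Z_z$ be the random curve at $z$, and $Z_{z,v}$ the one at its tree neighbor labelled $z+v$. Put $u_z(v)=Z_{z,v}-Z_z$. Norms and inner products of random curves include the expectation. We claim that
$$\langle u_z(v),u_{z'}(w)\rangle=\langle v,w\rangle+O(\varepsilon)\tag{8}$$
whenever $z,z'$ are equal or consecutive on the route. All labels involved are within distance $3$ of each other, so (6) equals their squared Euclidean distance.

Optimality gives $\|u_z(v)\|^2=1+O(\varepsilon)$. Any two of the random curves form a coupling, so $\|u_z(v)-u_z(w)\|^2\ge|v-w|^2-\varepsilon$. This proves the upper bound in (8) for $z=z'$. In particular,
$$\|u_z(v)+u_z(-v)\|^2=O(\varepsilon).$$
By Cauchy–Schwarz, the four products $\langle u_z(\pm v),u_z(\pm w)\rangle$ therefore sum to $O(\varepsilon)$. The four products $\langle\pm v,\pm w\rangle$ sum to zero. So the four upper bounds imply the corresponding lower bounds.

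For $z'=z+t$, we have $u_z(t)=-u_{z'}(-t)$ and
$$\|u_{z'}(w)+u_z(t)-u_z(v)\|^2=\|Z_{z',w}-Z_{z,v}\|^2\ge|w+t-v|^2-\varepsilon.$$
On expanding, every term except $\langle u_z(v),u_{z'}(w)\rangle$ is already known up to $O(\varepsilon)$. This gives the upper bound in (8). Summing over signs gives the lower bound as before.

*Step 2: the apex.* Write $z=z_ae_a+z_be_b$, and define
$$P_z=Z_z-z_au_z(e_a)-z_bu_z(e_b).$$
Order two consecutive route points so that $z'-z\in\{e_a,e_b\}$. Then
$$P_z-P_{z'}=z'_a\big(u_{z'}(e_a)-u_z(e_a)\big)+z'_b\big(u_{z'}(e_b)-u_z(e_b)\big).$$
By (8), this has squared norm $O(\varepsilon)$. The route has eight steps, so
$$\|P_{4e_a}-P_{4e_b}\|^2=O(\varepsilon).\tag{9}$$

*Step 3: a reversible walk.* At $z=4e_a$, the triple $(Z,Z^+,Z^-)=(Z_z,Z_{z,e_a},Z_{z,-e_a})$ has a law $\pi_a$ that does not depend on $b$. The gluing for $ab$ provides a coupling of $\pi_a$ and $\pi_b$.

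Define a Markov chain whose state is a vertex of $C$ together with a triple. Start with a uniform vertex $a$ and a triple of law $\pi_a$. At each step, move to a uniform neighbor $b$, and update the triple through the coupling for $ab$. This chain is stationary and reversible. Its transition operator $A$ on square-integrable $\mathcal H$-valued functions is therefore a self-adjoint contraction.

Consider the functions $P=Z-4(Z^+-Z)$ and $U=Z^--P$ of the state. By (8), $\|U\|^2=9+O(\varepsilon)$. We use Ball's spectral argument for Markov type [5]. Since $L$ is even, $1-s^L\le\min\{1,L(1-s)\}$ on $[-1,1]$. With subscripts now denoting time, (9) gives
$$\mathbb E\|P_0-P_L\|^2=2\langle P,(I-A^L)P\rangle\le L\,\mathbb E\|P_0-P_1\|^2=O(L\varepsilon),$$
$$\mathbb E\|U_0-U_L\|^2=2\langle U,(I-A^L)U\rangle\le18+O(\varepsilon).$$
As $Z^-=P+U$, it follows that
$$\mathbb E\|Z_0^--Z_L^-\|^2\le18+O(\sqrt{L\varepsilon}).\tag{10}$$

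Given the vertices $a_0,\dots,a_L$ of the walk, $(Z_0^-,Z_L^-)$ couples the measures labelled $3e_{a_0}$ and $3e_{a_L}$. With probability at least $0.99$, the walk flips $L$ different coordinates of the cube, and then $3e_{a_0}-3e_{a_L}$ is spread. The left side of (10) is therefore at least $0.99(19-\varepsilon)\ge18.81-\varepsilon$. This bounds $L\varepsilon$ below by an absolute constant. □

The same example shows why stationarity is needed. A metric space satisfies *all tree comparisons* [12] if every finite tree labelled by its points maps into Hilbert space so that all distances are at least those of the labels, with equality along edges.

**Proposition 12.** *There is a finite metric space that satisfies all tree comparisons, but whose squared distance matrix is not in $\overline{\mathcal W_N}=\mathcal Q_N$.*

*Proof.* Let $r$ be even and take $D'=D+(24/r^2)J$, with $D$ as in (6). For large $r$, the preceding proof shows that $D'\notin\overline{\mathcal W_N}$.

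Every labelled tree maps to the tree of paths from a fixed point by a label-preserving map that sends each edge to an edge or a single vertex. So it suffices to place the path tree in Hilbert space. Start with the placement given by (7). The proof of Lemma 11 shows that $\psi(g)\ge D_{xy}$ can fail only when $|g|>2r$ and all steps are short. It then fails by at most $1$.

We add a weighted sum over ancestors, as in Bourgain's embedding of trees [6]. Attach an infinite ray above the root. Let $g^{(k)}$ be the $k$-th ancestor of $g$, with $g^{(0)}=g$. Using new orthonormal vectors $f_g$, put
$$\xi(g)=\sqrt{12/r^3}\,\sum_{k=0}^r\min(k,r-k)\,f_{g^{(k)}}.$$
Each edge has squared length $12/r^2$ under $\xi$. If two vertices are more than $r+r$ apart, one of them is more than $r$ from their last common ancestor. Their images then have disjoint supports, and squared distance at least
$$\frac{12}{r^3}\sum_{k=0}^r\min(k,r-k)^2=\frac{r^2+2}{r^2}\ge1.$$

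Finally, give each tree edge a further displacement of squared length $12/r^2$, in an orthogonal direction of its own. In the direct sum of the three placements, an edge labelled $xy$ has squared length exactly $D'_{xy}$. Any longer route from $x$ to $y$ has squared displacement at least $D_{xy}+24/r^2$. Applied to trees with three vertices, this also proves the triangle inequality for $\sqrt{D'}$. □

## 4 Applications

**Testing dissimilarity data.** Let $\Delta$ be a symmetric rational matrix with zero diagonal and entries in $[0,1]$. Put $t_r=\min\{\|\Delta-D\|:D\in\mathcal S_N^r\}$. Since $t_r\le1$, a minimizer has $\|D\|\le2$. Prop. 4 and Theorem 3(b) give
$$t_r\le\operatorname{dist}(\Delta,\mathcal W_N)\le t_r+1/r.\tag{11}$$

**Corollary 13.** *The number $\operatorname{dist}(\Delta,\mathcal W_N)$ can be computed within $\varepsilon\in(0,1)$ in time $N^{O(1/\varepsilon)}$ times a polynomial in the input length.*

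*Proof.* Take $r=\lceil2/\varepsilon\rceil$. Minimize $t$ over $(\psi,t)$, subject to (S1), (S3) and $\|\Delta-D\|\le t\le3$, where $D$ is defined by (S2). We identify the variables $\psi(g)$ and $\psi(g^{-1})$, and fix $\psi=0$ on paths of length zero. The feasible set is bounded by (1).

It also contains a ball of radius $N^{-O(r)}$ about $\psi(g)=|g|$, $t=2$. At this point the non-trivial linear constraints have slack at least $1$. The Gram matrices in (S1), indexed by paths of positive length, have the form $AA^T$, where each row of $A^{-1}$ has at most two non-zero entries, equal to $\pm1$. So their least eigenvalue is at least $1/(2N^r)$.

The ellipsoid method [9] therefore finds $t_r$ within $\varepsilon/2$ in the stated time. Now apply (11). □

Multiplicative distortion is computable as well. Suppose that $\sqrt\Delta$ is a metric, and let $\alpha$ be the ratio of its largest to its smallest positive distance. Let $c_W$ be the infimum of the distortions of its embeddings into Wasserstein space. Let $c_r^2$ be the least $t$ such that $\Delta\le D\le t\Delta$ entrywise for some $D\in\mathcal S_N^r$. This is a semidefinite program, and Prop. 4 and Theorem 3(b) give
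$$c_r^2\le c_W^2\le c_r^2\Big(1+\frac{\alpha^2}{2r}\Big).$$

**Finite-dimensional representations.** Restriction to the first $d$ basis functions, as in [15], has no rate that is uniform over populations. The variation may lie entirely in later basis functions. Prop. 4 and Theorem 3(c) give a uniform bound if other representatives are allowed.

**Corollary 14.** *Let $N$ uncertain curves, for instance GPs, have pairwise distances at most $1$, and let $r=\lceil1/\varepsilon\rceil$. There are $N$ finitely supported measures on $\mathbb R^d$, with $d\le(4rN)^{4N^{2r}}$, that reproduce every squared distance within $\varepsilon$.*

No smoothness or eigenvalue decay is assumed.

**Shapes of curves.** The elastic distance between curves [20] is the $L^2$ distance between their square-root velocity functions, minimized over the reparametrizations $q\mapsto(q\circ\gamma)\sqrt{\gamma'}$. These form a non-compact group of isometries. By Theorem 3, every finite matrix of squared elastic distances is a limit of squared Wasserstein distance matrices of GP mixtures. The same holds for every method that aligns Hilbert space data by a group of isometries. Conversely, every finite Wasserstein data set is exactly of this Procrustes form.

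**Inequalities between distances.** Theorem 3 also describes all the quadratic metric inequalities, in the sense of [1], that hold in Wasserstein space.

**Corollary 15.** *Let $a_{ij},b_{ij}\ge0$ for $i<j$. The inequality $\sum a_{ij}D_{ij}\le\sum b_{ij}D_{ij}$ holds on $\mathcal W_N$ if and only if, for each $\delta>0$, there are finitely supported random paths $g_{ij}$ from $i$ to $j$ such that*
$$\sum_{i<j}a_{ij}\,\mathbb E\|x_i-T_{g_{ij}}x_j\|^2\le\sum_{i<j}(b_{ij}+\delta)\|x_i-T_{ij}x_j\|^2$$
*for all points $x_i$ and all affine isometries $T_{ij}=T_{ji}^{-1}$ of a Hilbert space.*

*Proof.* For sufficiency, represent $D\in\mathcal W_N$ as a Procrustes matrix, choose nearly optimal $T_{ij}$, and let the errors tend to zero.

For necessity, let $\Psi$ be the set of functions on all paths that satisfy (S1) at every level and have $\sum_{i<j}\psi(i,j)=1$. This set is convex, and by (1) it is compact for pointwise convergence. By Prop. 5 and Theorem 3(a), the assumed inequality holds for the matrix of infima of each $\psi\in\Psi$. Hence there are paths $g_{ij}$, depending on $\psi$, with
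$$\sum a_{ij}\psi(g_{ij})<\sum(b_{ij}+\delta)\psi(i,j).$$
This is an open condition on $\psi$, so finitely many choices of paths cover $\Psi$. By the minimax theorem, one probability distribution on these choices satisfies the averaged inequality throughout $\Psi$. Apply it to the normalized function (2). If that function vanishes on all edges, then it vanishes identically and there is nothing to prove. □

## 5 Discussion and future work

Up to closure, a matrix consists of squared Wasserstein distances between uncertain curves precisely when it is the pairwise minimum of a stationary variogram on the tree of paths. Checking routes of length at most $2r$ determines this set up to a worst-case error of order $1/r$. Fitting Wasserstein distances in unrestricted dimension is thus approximable by convex programs, whose values also certify when no good fit exists.

The representatives in Corollary 14 preserve pairwise distances only. They are not restrictions of the original curves, and we make no claim that they preserve barycenters. Their dimension is far too large for practical use, and we do not know whether it can be made polynomial in $N$ at fixed accuracy. Theorem 10 lets $N$ grow with $r$, so the tests may converge faster for fixed $N$. We also leave open whether $\mathcal W_N$ itself is closed.

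Finally, Gromov asked for a description of the finite subsets of spaces with a curvature bound [8]. For non-negative curvature, the answer is known for five points [11]. Theorem 3 gives the corresponding description, for any number of points, for Hilbert quotients and, up to closure, for Wasserstein space. It would be interesting to know which non-negatively curved manifolds pass every test.
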